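# The cost of an unknown Lipschitz constant for the stochastic reflected forward-backward algorithm with preset step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic reflected forward-backward algorithm for the sum of a maximally $\nu$-strongly monotone operator and a monotone $\mu$-Lipschitzian operator. The step sizes form a deterministic sequence that does not depend on $\mu$. Let $\kappa=\mu/\nu$. For every such sequence, the number of noise-free iterations that the last iterate needs to halve the worst-case squared error is at least $\kappa^{4-o(1)}$ along a sequence $\kappa\to\infty$. If the steps give the mean square rate $\mathcal O(\log n/n)$ under bounded variance, as those of Nguyen and Vũ do, this number is at least $\exp(\kappa^{1/2-o(1)})$. If they give the rate $\mathcal O(1/n)$, it is at least $\exp(c\kappa)$. All three bounds are attained, up to the $o(1)$ terms and the constant $c$. For nonincreasing steps, they hold on convex quadratic programs in dimension at most two, and for every deterministic convex averaging of the iterates. In contrast, step sizes with warm restarts give the error $\mathcal O(1/n)$ at geometrically spaced indices after $\mathcal O(\kappa^4)$ iterations.

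**Keywords:** monotone inclusion, stochastic approximation, reflected method, step-size schedule, lower bound, ergodic convergence.

**Mathematics Subject Classification (2020):** 47H05, 62L20, 90C25, 90C60.

## 1 Introduction

Many variational inequalities, saddle point problems and composite convex programs take the form
$$\text{find }\bar x\in\mathcal H\text{ with }0\in A\bar x+B\bar x,\tag{1.1}$$
where $A$ is maximally monotone and $B$ is monotone and $\mu$-Lipschitzian on a Hilbert space $\mathcal H$. Tseng's method [17] solves (1.1) with two evaluations of $B$ per iteration, and the reflected methods of [2, 9, 10] need only one. Nguyen and Vũ [11] studied the stochastic iteration
$$x_{n+1}=(\operatorname{Id}+\gamma_nA)^{-1}(x_n-\gamma_nr_n),\tag{1.2}$$
where $r_n$ is an unbiased estimate of $B(2x_n-x_{n-1})$. For $\nu$-strongly monotone $A$ and bounded variance, they proved [11, Theorem 3.8] that
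$$\gamma_n=\frac1{2\nu(n+1)}\quad\Longrightarrow\quad\mathsf E\|x_n-\bar x\|^2=\mathcal O\Big(\frac{\log n}n\Big).\tag{1.3}$$

The steps in (1.3) do not involve $\mu$. By comparison, constant steps must in general be $\mathcal O(1/\mu)$ [15], and the $\mathcal O(1/n)$ results for related single-call methods [6, 7] use $\mu$ to set the steps. For stochastic gradient descent, particular untuned schedules are known to have exponentially large transients [1, 18, 19]. Those results do not say what the best schedule can achieve.

Our aim is to determine how far (1.3) can be improved by any sequence of steps that is independent of $\mu$, monotone or not. Put $\kappa=\mu/\nu$, and let $T(\kappa)$ be the first index at which the noise-free iteration has halved the worst-case squared error. When $\mu$ is known, $\mathcal O(\kappa)$ iterations suffice. When it is not, we obtain the following trade-off.

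| Mean square rate required under noise | Lower bound on $T(\kappa)$ for every such schedule | Upper bound for a suitable schedule |
|---|---|---|
| none | $\kappa^{4-o(1)}$ | $\mathcal O(\kappa^4)$ |
| $\mathcal O(n^{-a})$, $\frac12\le a<1$ | $\kappa^{1/(a(1-a))-o(1)}$ | $\mathcal O(\kappa^{1/(a(1-a))})$ |
| $\mathcal O(\log n/n)$ | $\exp(c\sqrt{\kappa/\log\kappa})$ | $\exp(C\sqrt{\kappa\log\kappa})$ |
| $\mathcal O(1/n)$ | $\exp(c\kappa)$ | $\exp(C\kappa)$ |

The first two lower bounds hold along a sequence $\kappa\to\infty$, and the last two for all large $\kappa$. For the steps in (1.3), the logarithm is really present and $\log T(\kappa)$ has order $\kappa$. One can therefore remove the logarithm, or make $T(\kappa)$ subexponential, but not both.

Section 2 collects three facts about polynomials and a lemma on sequences. Section 3 proves the bounds in the table and analyzes a schedule with warm restarts. Section 4 treats convex minimization and averaged iterates under nonincreasing steps, including those of (1.3).

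## 2 Notation and Background

Hilbert spaces are real and separable, and $\mathbb C$ is identified with $\mathbb R^2$. An operator $A$ is $\nu$-strongly monotone if $A-\nu\operatorname{Id}$ is monotone. We write $J_A=(\operatorname{Id}+A)^{-1}$, and $\iota_K$ is the indicator function of a set $K$. The letters $c,C$ denote positive constants that may depend on the step sizes, but never on $n$ or $\kappa$.

The following inequalities are classical; see [13].

**Lemma 2.1.** *Let $Q\ne0$ be a complex polynomial of degree at most $n$, and let $h,\ell>0$.*

(i) *(Bernstein)* $\ |Q(ih)|\le e^{nh/\ell}\max_{\omega\in[-\ell,\ell]}|Q(\omega)|$.

(ii) *(Poisson)* $\ \displaystyle\log|Q(ih)|\le\frac1\pi\int_{\mathbb R}\frac{h\log|Q(\omega)|}{h^2+\omega^2}\,d\omega$.

(iii) *(Hadamard) If $M(\rho)=\max_{|b-2|=\rho}|Q(b)|$, then $M(3)^2\le M(1)M(9)$.*

For $a=0$, the next lemma is the known lower bound for online bidding [3].

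**Lemma 2.2.** *Let $a\in[0,1[$, $p>0$ and $0<\sigma_1<\sigma_2<\cdots$ satisfy*
$$(\forall j\ge2)\quad\max\Big\{\sigma_{j+1},\frac{\sigma_j}{1-a}\Big\}\le p(\sigma_j-\sigma_{j-1}).$$
*Then $p\ge4$. If $a\ge1/2$, then $p\ge1/(a(1-a))$.*

*Proof.* Put $q_j=\sigma_j/\sigma_{j-1}$. Dividing by $\sigma_j$ gives $\max\{q_{j+1},1/(1-a)\}\le p(1-1/q_j)$. Hence $q=\max\{\limsup q_j,\,1/(1-a)\}$ is finite and satisfies $q\le p(1-1/q)$. Thus $q>1$ and $p\ge q^2/(q-1)\ge4$. The function $q^2/(q-1)$ increases on $[2,\infty[$ and equals $1/(a(1-a))$ at $q=1/(1-a)$, which gives the second claim. ∎

## 3 Algorithm and halving times

Dividing $A$, $B$ and $r_n$ by $\nu$ and multiplying $\gamma_n$ by $\nu$ leaves (1.2) unchanged. From now on, $\nu=1$ and $\mu=\kappa\ge1$. A *schedule* is a deterministic sequence $(\gamma_n)_{n\in\mathbb N}$ in $]0,\infty[$, the same for all $\kappa$.

**Algorithm 3.1** ([11]). Let $x_{-1}=x_0\in\mathcal H$ and $\mathcal F_n=\sigma(x_0,\dots,x_n)$. For $n\in\mathbb N$, set
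$$y_n=2x_n-x_{n-1},\qquad x_{n+1}=J_{\gamma_nA}(x_n-\gamma_nr_n),\qquad\text{where }\mathsf E[r_n|\mathcal F_n]=By_n.$$

**Definition 3.2.** An *instance of level $\kappa$* consists of:

- a maximally monotone, $1$-strongly monotone operator $A$;
- a monotone $\kappa$-Lipschitzian operator $B$;
- a point $x_0$ with $\|x_0-\bar x\|\le1$, where $\bar x$ solves (1.1);
- estimates with $\mathsf E[\|r_n-By_n\|^2|\mathcal F_n]\le1$.

For a given schedule, let $E_n(\kappa)$ be the supremum of $\mathsf E\|x_n-\bar x\|^2$ over these instances. Let $D_n(\kappa)$ be the supremum over those with $r_n=By_n$. The *halving time* is
$$T(\kappa)=\inf\{n\mid D_n(\kappa)\le1/2\}\in\mathbb N\cup\{\infty\}.$$

We also set
$$\alpha_n=\frac{\gamma_n}{1+\gamma_n},\qquad S_n=\sum_{k<n}\alpha_k,\qquad\Phi_n(\rho)=\sum_{k<n}\log(1+\alpha_k\rho).$$

**Remark 3.3.**

(i) We have $D_n\le E_n$, and $D_n$, $E_n$ and $T$ are nondecreasing in $\kappa$.

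(ii) For $A=\operatorname{Id}$, the update is $x_{n+1}=(1-\alpha_n)x_n-\alpha_nr_n$.

(iii) Take $\mathcal H=\mathbb R$, $A=\operatorname{Id}$, $B=0$, $x_0=1$ and independent standard Gaussian $r_n$. The mean square error $v_n$ of this instance satisfies
$$v_0=1,\qquad v_{n+1}=(1-\alpha_n)^2v_n+\alpha_n^2.\tag{3.1}$$
Since $v_n\le E_n(\kappa)$, every rate for the algorithm is a rate for $(v_n)$. Our lower bounds assume a rate for $(v_n)$ only.

Four lemmas prepare the proof of the lower bounds. The first one shows how a rate constrains the schedule.

**Lemma 3.4.**

(i) *For every $n$, $S_n\le5\sum_{k=0}^nv_k$.*

(ii) *If $v_m\le1/16$, there are $w_k\in[0,\alpha_k]$ with $\sum_{k<m}w_k\ge3/4$ and $\sum_{k<m}w_k^2\le v_m$.*

(iii) *If the schedule is nonincreasing, then so is $(v_n)$.*

*Proof.* (i): We claim that
$$2\alpha_k\le\log(v_{k+1}/v_k)+v_k+8v_{k+1}.\tag{3.2}$$
Minimizing (3.1) over $\alpha_k$ gives $v_{k+1}\ge v_k/(1+v_k)$, so $\log(v_{k+1}/v_k)+v_k\ge0$. This proves (3.2) when $\alpha_k\le4v_{k+1}$. Otherwise,
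$$(1-\alpha_k)^2v_k=v_{k+1}-\alpha_k^2\le(1-4\alpha_k)v_{k+1}\le(1-\alpha_k)^4v_{k+1},$$
so $\log(v_{k+1}/v_k)\ge2\alpha_k$. Now sum (3.2) and use $v_n\le1$, which follows from (3.1) by induction.

(ii): Put $w_k=\alpha_k\prod_{k<j<m}(1-\alpha_j)$ and $w=\prod_{j<m}(1-\alpha_j)$. Then $w+\sum w_k=1$ and $w^2+\sum w_k^2=v_m$. In particular, $w\le1/4$.

(iii): The map $v\mapsto(1-\alpha_n)^2v+\alpha_n^2$ is an increasing contraction with fixed point $\phi_n=\alpha_n/(2-\alpha_n)$. If $v_n\ge\phi_n$, then $v_n\ge v_{n+1}\ge\phi_n\ge\phi_{n+1}$. Since $v_0\ge\phi_0$, induction applies. ∎

**Lemma 3.5.** *Let $f_n\ge0$ and $F_n=1+\sum_{k<n}\alpha_kf_k$. Define polynomials in $b\in\mathbb C$ by*
$$Q_{-1}=Q_0=1,\qquad Q_{n+1}=(1-\alpha_n)Q_n-\alpha_nb\,(2Q_n-Q_{n-1})+\alpha_nf_n.\tag{3.3}$$
*Then $\deg Q_n\le n$ and, for $b\in\mathbb C$ and $\rho\ge0$,*
$$|Q_n(b)|\le F_ne^{\Phi_n(3|b|)},\qquad Q_n(-1-\rho)\ge\max\{F_n,e^{\Phi_n(\rho)}\}.\tag{3.4}$$

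*Proof.* The degree bound is immediate. The numbers $M_n=\max_{k\le n}|Q_k(b)|$ satisfy $M_{n+1}\le(1+3\alpha_n|b|)M_n+\alpha_nf_n$, which gives the first estimate. At $b=-1-\rho$,
$$Q_{n+1}-Q_n=\alpha_n\big(\rho Q_n+(1+\rho)(Q_n-Q_{n-1})+f_n\big).$$
By induction, $Q_n\ge Q_{n-1}\ge1$ at this point. Hence $Q_{n+1}\ge(1+\alpha_n\rho)Q_n+\alpha_nf_n$, which gives the second estimate. ∎

Let $P_n$ denote the polynomial $Q_n$ for $f\equiv0$. It is the noise-free iterate for $\mathcal H=\mathbb C$, $A=\operatorname{Id}$, $Bz=bz$ and $x_0=1$. For $\kappa\ge4$, put
$$L_m(\kappa)=\max_{\omega\in[-\kappa/2,\kappa/2]}\log|P_m(1+i\omega)|,\qquad\text{so that}\qquad D_m(\kappa)\ge e^{2L_m(\kappa)}.\tag{3.5}$$
Thus $L_m$ measures the overshoot on linear problems. On such problems, an overshoot may disappear quickly. Part (iv) of the next lemma uses a nonlinear operator to transfer it to a coordinate that decays slowly.

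**Lemma 3.6.** *Let $\kappa\ge4$ and $\rho\ge2$.*

(i) $L_m(\kappa)\ge\Phi_m(\rho)-4m\rho/\kappa$.

(ii) $\displaystyle\max\{L_m(\kappa),0\}\ge\Phi_m(\rho)-5\rho\int_{\kappa/2}^\infty\frac{\Phi_m(\omega)}{\omega^2}\,d\omega$.

(iii) *If $m=\lfloor\kappa/16\rfloor$ and $v_m\le1/16$, then $L_m(\kappa)\ge1/(8v_m)$.*

(iv) *If $D_n(\kappa)\le1/2$ and $m\le n$, then $L_m(\kappa)\le33S_n+\log\kappa$.*

*Proof.* Let $Q(\omega)=P_m(1+i\omega)$ and $h=2+\rho\le2\rho$. By (3.4), $\log|Q(ih)|\ge\Phi_m(\rho)$.

(i): Apply Lemma 2.1(i) with $\ell=\kappa/2$.

(ii): Apply Lemma 2.1(ii). The range $|\omega|\le\kappa/2$ contributes at most $\max\{L_m(\kappa),0\}$. For $|\omega|\ge\kappa/2\ge2$, (3.4) and the concavity of $\Phi_m$ give
$$\log|Q(\omega)|\le\Phi_m(\tfrac72|\omega|)\le\tfrac72\Phi_m(|\omega|).$$
The Poisson kernel is at most $2\rho/(\pi\omega^2)$, and $14/\pi<5$.

(iii): Take $\rho=1/(2v_m)$ and the numbers $w_k$ of Lemma 3.4(ii). Then
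$$\Phi_m(\rho)\ge\sum_{k<m}\big(w_k\rho-\tfrac12w_k^2\rho^2\big)\ge\tfrac34\rho-\tfrac14\rho=\tfrac12\rho.$$
Since $4m\rho/\kappa\le\rho/4$, (i) gives $L_m(\kappa)\ge\rho/4$.

(iv): Let $\omega$ attain the maximum in (3.5), and let $|b-2|=1$. On $\mathcal H=\mathbb C^2$, take
$$A=\operatorname{Id},\qquad B(z,s)=\big((1+i\omega)z,\ bs-|z|\big).\tag{3.6}$$
As $\operatorname{Re}b\ge1$, two points $x,x'$ with difference $(\Delta z,\Delta s)$ satisfy
$$\langle Bx-Bx'\mid x-x'\rangle\ge|\Delta z|^2+|\Delta s|^2-|\Delta z||\Delta s|\ge0.$$
The Lipschitz constant of $B$ is at most $\max\{1+\kappa/2,3\}+1\le\kappa$, and $\bar x=0$.

Run the noise-free iteration from $(1,1)$. Its first coordinate is $z_k=P_k(1+i\omega)$. Its second coordinate is $Q_k(b)$, given by (3.3) with $f_k=|2z_k-z_{k-1}|$. These numbers $f_k$ do not depend on $b$. From $|z_{k+1}|\le|z_k|+\kappa\alpha_kf_k$ we obtain
$$e^{L_m(\kappa)}=|z_m|\le\kappa F_n.$$

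Now apply Lemma 2.1(iii) to $Q_n$. By (3.4), $M(3)\ge Q_n(-1)\ge F_n$ and $M(9)\le F_ne^{33S_n}$. Hence some $b$ with $|b-2|=1$ satisfies
$$|Q_n(b)|\ge F_ne^{-33S_n}\ge\kappa^{-1}e^{L_m(\kappa)-33S_n}.$$
On the other hand, $B$ is positively homogeneous and $\|(1,1)\|^2=2$, so $|Q_n(b)|^2\le2D_n(\kappa)\le1$. ∎

The last lemma says that the steps which succeed at level $\kappa$ create a large overshoot at a higher level $\kappa'$. We find $\kappa'$ by the device of Pólya peaks from the theory of entire functions.

**Lemma 3.7.** *Suppose that $T(\kappa)<\infty$ for all $\kappa$.*

(i) *We have $T(\kappa)\ge\kappa/3$, and $S_{T(\kappa)}\to\infty$ as $\kappa\to\infty$.*

(ii) *Let $\delta\in\,]0,1[$. For every sufficiently large $\kappa$, there is $\kappa'>\kappa$ such that*
$$\min\{T(\kappa),\,S_{T(\kappa')}\}\ge(\kappa')^{1-\delta}S_{T(\kappa)}.\tag{3.7}$$

*Proof.* Write $n=T(\kappa)$.

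(i): The instances $Bz=i\omega z$ give $|P_n(i\omega)|\le2^{-1/2}$ for $\omega\in[-\kappa,\kappa]$. Lemma 2.1(i) yields $1\le P_n(-1)\le2^{-1/2}e^{n/\kappa}$, so $n\ge\kappa/3$. For $\kappa\ge6$, we may therefore use Lemma 3.6(i) and (iv) with $m=2$ and $\rho=\kappa$. This gives
$$33S_n\ge\log\kappa+\log(\alpha_0\alpha_1)-8.$$

(ii): Put $\varepsilon=\delta/2$, $\rho_0=e^{70}-1$ and $\Lambda=(10/\varepsilon)^{1/\varepsilon}$. Let $\rho$ maximize $\omega\mapsto\Phi_n(\omega)/\omega^{1-\varepsilon}$ on $[\rho_0,\infty[$. A maximizer exists because this function tends to $0$. Set
$$\kappa'=2\Lambda\rho,\qquad U=(\rho/\rho_0)^{1-\varepsilon}\ge1.$$
By concavity, $\log(1+\alpha_k\rho_0)\ge70\alpha_k$. Hence
$$70US_n\le U\Phi_n(\rho_0)\le\Phi_n(\rho)\le n\log\kappa'.\tag{3.8}$$
The choice of $\rho$ also gives
$$5\rho\int_{\Lambda\rho}^\infty\frac{\Phi_n(\omega)}{\omega^2}\,d\omega\le5\rho^\varepsilon\Phi_n(\rho)\int_{\Lambda\rho}^\infty\frac{d\omega}{\omega^{1+\varepsilon}}=\frac12\Phi_n(\rho).$$
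By Lemma 3.6(ii), $L_n(\kappa')\ge35US_n$.

Moreover, $\log\kappa'\le\log(2\Lambda\rho_0)+2\log U$. By (i), this is at most $US_n$ when $\kappa$ is large. Therefore
$$L_n(\kappa')-\log\kappa'\ge34US_n.\tag{3.9}$$
If $\kappa'\le\kappa$, then $D_n(\kappa')\le1/2$, and (3.9) contradicts Lemma 3.6(iv). So $\kappa'>\kappa$ and $T(\kappa')\ge n$.

Lemma 3.6(iv), applied at level $\kappa'$ and time $T(\kappa')$, now gives $S_{T(\kappa')}\ge US_n$. By (3.8), $n\ge US_n/\log\kappa'$. Finally,
$$U=\Big(\frac{\kappa'}{2\Lambda\rho_0}\Big)^{1-\delta/2}\ge(\kappa')^{1-\delta}\log\kappa'$$
for large $\kappa$, which proves (3.7). ∎

**Theorem 3.8.** *Every schedule has the following properties.*

(i) $\displaystyle\limsup_{\kappa\to\infty}\frac{\log T(\kappa)}{\log\kappa}\ge4$.

(ii) *If $v_n=\mathcal O(n^{-a})$ with $a\in[1/2,1[$, then this upper limit is at least $1/(a(1-a))$.*

(iii) *If $v_n=\mathcal O(n^{-1}\log^\beta n)$ with $\beta\ge0$, then for all large $\kappa$,*
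$$\log T(\kappa)\ge c\Big(\frac\kappa{\log^\beta\kappa}\Big)^{1/(\beta+1)}\qquad\text{and}\qquad\log D_{\lfloor\kappa/16\rfloor}(\kappa)\ge\frac{c\,\kappa}{\log^\beta\kappa}.$$

*Proof.* (i) and (ii): Take $a=0$ in case (i). In both cases $S_n=\mathcal O(n^{1-a})$, by Lemma 3.4(i). Suppose that $T(\kappa)\le\kappa^p$ for all large $\kappa$, and fix $\delta\in\,]0,1[$.

Start from a large $\kappa_0$ with $S_{T(\kappa_0)}\ge1$. Repeated use of (3.7) produces levels $\kappa_0<\kappa_1<\cdots$. With $\sigma_j=\sum_{l=1}^j\log\kappa_l$, induction gives
$$\log S_{T(\kappa_j)}\ge(1-\delta)\sigma_j,\qquad\log T(\kappa_j)\ge(1-\delta)\sigma_{j+1}.$$
If $\kappa_0$ is large enough, we also have
$$\log S_{T(\kappa_j)}\le(1-a)(p+\delta)\log\kappa_j,\qquad\log T(\kappa_j)\le p\log\kappa_j.$$
Since $\log\kappa_j=\sigma_j-\sigma_{j-1}$, Lemma 2.2 applies with $(p+\delta)/(1-\delta)$ in place of $p$. Letting $\delta\to0$ proves both claims.

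(iii): Let $m=\lfloor\kappa/16\rfloor$. For large $\kappa$, Lemma 3.6(iii) gives $L_m(\kappa)\ge c\kappa/\log^\beta\kappa$. The bound on $D_m$ follows from (3.5).

For the bound on $T$, we may assume that $T$ is finite everywhere, since it is nondecreasing. Then $m\le T(\kappa)$ by Lemma 3.7(i). Lemma 3.6(iv) yields, with a smaller $c$,
$$S_{T(\kappa)}\ge c\,\kappa/\log^\beta\kappa.\tag{3.10}$$
By Lemma 3.4(i), $S_n\le C\log^{\beta+1}n$ for $n\ge2$, and the claim follows. ∎

We turn to upper bounds. Write $t_n=1/\gamma_n$, and let $\|\cdot\|_2$ and $\langle\cdot\mid\cdot\rangle_2$ be the norm and scalar product of $L^2(\Omega;\mathcal H)$. The next proof follows the energy argument of [11, Lemma 3.3], keeping track of $\kappa$.

**Lemma 3.9.** *For an instance of level $\kappa$, set $R_n=1+\max\{\|x_n-\bar x\|_2,\|x_{n-1}-\bar x\|_2\}$. Then*
$$R_0\le2,\qquad R_{n+1}\le(1+3\kappa\gamma_n)R_n.\tag{3.11}$$
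*Suppose further that $m<n$ and $9\kappa\le t_m\le\dots\le t_n$.*

(i) *If $t_{k+1}-t_k\le2$ for $m\le k<n$, then*
$$\|x_n-\bar x\|_2^2\le2\gamma_n\Big(1+25t_{m+1}R_m^2+9\sum_{k=m}^n\gamma_k\Big).$$

(ii) *If $t_{k+1}-t_k\le1/2$ for $m\le k<n$, then*
$$\|x_n-\bar x\|_2^2\le\gamma_n\Big(24+60\,t_mR_m^2\,2^{-(\gamma_{m+1}+\dots+\gamma_n)}\Big).$$

*Proof.* By a translation, and by moving the constant $B\bar x$ from $B$ to $A$, we may assume $\bar x=0$, $B0=0$ and $0\in A0$. The resolvent is nonexpansive and fixes $0$, so
$$\|x_{n+1}\|_2\le\|x_n\|_2+\gamma_n(\kappa\|y_n\|_2+1).$$
This gives (3.11).

Let $m<k<n$, $u_k=x_k-x_{k-1}$ and $d_k=u_{k+1}-u_k=x_{k+1}-y_k$. We have $-t_ku_{k+1}-r_k\in Ax_{k+1}$. Also, $\langle r_k\mid y_k\rangle_2=\langle By_k\mid y_k\rangle_2\ge0$. Strong monotonicity of $A$ between $x_{k+1}$ and $0$ therefore gives
$$(t_k+2)\|x_{k+1}\|_2^2+t_k\|u_{k+1}\|_2^2+2\langle r_k\mid d_k\rangle_2\le t_k\|x_k\|_2^2.\tag{3.12}$$
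Monotonicity of $A$ between $x_{k+1}$ and $x_k$, together with $t_k\ge t_{k-1}$, gives
$$t_k\|u_{k+1}\|_2^2+t_{k-1}\|d_k\|_2^2+2\langle r_k-r_{k-1}\mid u_{k+1}\rangle_2\le t_{k-1}\|u_k\|_2^2.\tag{3.13}$$
The two terms containing scalar products in (3.12) and (3.13) add up to
$$2\langle r_k\mid u_{k+1}\rangle_2-2\langle r_{k-1}\mid u_k\rangle_2+2\langle r_k-r_{k-1}\mid d_k\rangle_2.$$
Since $y_k-y_{k-1}=2u_k-u_{k-1}$ and $t_{k-1}\ge9\kappa$,
$$\begin{aligned}-2\langle r_k-r_{k-1}\mid d_k\rangle_2-t_{k-1}\|d_k\|_2^2&\le\gamma_{k-1}\big(2\kappa\|u_k\|_2+\kappa\|u_{k-1}\|_2+2\big)^2\\&\le\kappa\|u_k\|_2^2+\kappa\|u_{k-1}\|_2^2+9\gamma_{k-1}.\end{aligned}$$

For $m<k\le n$, define
$$V_k=t_k\|x_k\|_2^2+(t_{k-1}+3\kappa)\|u_k\|_2^2+\kappa\|u_{k-1}\|_2^2+2\langle r_{k-1}\mid u_k\rangle_2.$$
Add (3.12) and (3.13), and use $t_k-3\kappa\ge2$ and $\kappa\ge1$. For $m<k<n$, this yields
$$V_{k+1}+(2+t_k-t_{k+1})\|x_{k+1}\|_2^2+2\|u_{k+1}\|_2^2+\|u_k\|_2^2\le V_k+9\gamma_{k-1}.\tag{3.14}$$
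Next, $y_{k-1}=x_k-u_k+u_{k-1}$ implies
$$2|\langle r_{k-1}\mid u_k\rangle_2|\le\kappa\|x_k\|_2^2+5\kappa\|u_k\|_2^2+\kappa\|u_{k-1}\|_2^2+1.$$
Consequently, for $m<k\le n$,
$$\tfrac12t_k\|x_k\|_2^2-1\le V_k\le t_k\big(\tfrac32\|x_k\|_2^2+2\|u_k\|_2^2+\|u_{k-1}\|_2^2\big)+1.\tag{3.15}$$
By (3.11), the norms of $x_{m-1}$, $x_m$ and $x_{m+1}$ are at most $\frac43R_m$. Hence $V_{m+1}\le25t_{m+1}R_m^2$.

(i): Sum (3.14) and apply the left inequality in (3.15).

(ii): Here $9\gamma_{k-1}\le10\gamma_{k+1}$. Combining (3.14) with the right inequality in (3.15) gives
$$(1+\gamma_{k+1})(V_{k+1}-11)\le V_k-11.$$
Since $(1+\gamma_{m+1})t_{m+1}\le\frac76t_m$, it follows that
$$V_n\le11+30t_mR_m^2\prod_{k=m+1}^n(1+\gamma_k)^{-1}.$$
We conclude with (3.15) and the inequality $1+\gamma\ge2^\gamma$ on $[0,1]$. ∎

**Theorem 3.10.**

(i) *Suppose that $t_0=1$, that $t_n\to\infty$, and that the increments $t_{n+1}-t_n$ are nonincreasing and lie in $[0,1/2]$. Let $m=\min\{k\mid t_k\ge9\kappa\}$. Then*
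$$E_n(\kappa)\le25\gamma_n\qquad\text{whenever }\gamma_1+\dots+\gamma_n\ge6m.\tag{3.16}$$

(ii) *For $a\in[1/2,1[$, the choice $t_n=(1+n/2)^a$ gives $E_n(\kappa)=\mathcal O(n^{-a})$ for each $\kappa$, and $T(\kappa)=\mathcal O(\kappa^{1/(a(1-a))})$.*

(iii) *For $\beta\ge0$, the choice $t_n=1+\frac12\sum_{k<n}\log^{-\beta}(k+3)$ gives $E_n(\kappa)=\mathcal O(n^{-1}\log^\beta n)$ for each $\kappa$, and $\log T(\kappa)=\mathcal O\big((\kappa\log^\beta\kappa)^{1/(\beta+1)}\big)$.*

(iv) *Let $n_j=\frac23(4^j-1)$, and consider the schedule with warm restarts*
$$t_{n_j+l}=2^j+\tfrac12\max\{l-4^j,0\}\qquad(j\in\mathbb N,\ 0\le l<2\cdot4^j).\tag{3.17}$$
*Then $E_{n_j}(\kappa)\le150/n_j$ whenever $n_j\ge C\kappa^4$.*

*Proof.* (i): We have $t_k\ge(k+1)(t_{k+1}-t_k)$, so $(k+1)\gamma_k$ is nondecreasing. Hence $3\kappa\gamma_k\le m/(k+1)$ for $k<m$, and (3.11) gives
$$R_m\le2\prod_{k<m}\Big(1+\frac m{k+1}\Big)=2\binom{2m}m\le2\cdot4^m.\tag{3.18}$$
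Since $m\ge16$, we get $60t_mR_m^2\le240(1+m/2)16^m\le2^{5m}$. The condition in (3.16) implies $n>m$ and $\gamma_{m+1}+\dots+\gamma_n\ge5m$. Now apply Lemma 3.9(ii).

(ii) and (iii): Both schedules satisfy the assumptions of (i). For $\kappa\ge6$, the bound in (3.16) is at most $25/(9\kappa)\le1/2$. In (ii), $m\asymp\kappa^{1/a}$ and $\sum_{k\le n}\gamma_k\asymp n^{1-a}$. In (iii), $m\asymp\kappa\log^\beta\kappa$ and $\sum_{k\le n}\gamma_k\asymp\log^{\beta+1}n$. Inserting these orders into (3.16) proves the claims.

(iv): Let $J$ be the least integer with $2^J\ge240\kappa$. By (3.11),
$$\log R_{n_J}\le\log2+3\kappa\sum_{j<J}2^{j+1}\le C\kappa^2.$$
Let $j\ge J$ and $n\in\{n_{j+1}-1,n_{j+1}\}$. The point $x_n$ does not depend on $t_n$, so in Lemma 3.9(ii) we may extend (3.17) to $l=2\cdot4^j$. Taking $m=n_j$, we find
$$\|x_n-\bar x\|_2^2\le2\cdot4^{-j}\big(24+60\cdot2^j\,2^{-2^j}R_{n_j}^2\big).\tag{3.19}$$
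Thus $R_{n_{j+1}}^2\le3+\frac12R_{n_j}^2$, and so $R_{n_j}^2\le\max\{6,R_{n_J}^2\}$ for all $j\ge J$. When $2^j\ge C\kappa^2$ with $C$ large enough, the right side of (3.19) is therefore at most $50\cdot4^{-j}\le150/n_{j+1}$. ∎

**Remark 3.11.** We comment on the scope of these results and on earlier work.

(i) If $\kappa$ is known, Lemma 3.9(ii) with $t_n\equiv9\kappa$ halves the squared error in $\mathcal O(\kappa)$ iterations as $\kappa\to\infty$. Using these constant steps in turn for a very sparse sequence of levels gives $T(\kappa)=\kappa^{1+o(1)}$ along that sequence. Hence the upper limit in Theorem 3.8(i) cannot be replaced by a lower limit.

(ii) The case $\beta=0$ of Theorem 3.10(iii), namely $\gamma_n=2/(\nu(n+2))$, removes the logarithm from (1.3), as one would expect from [6, 7]. However, Theorem 3.8(iii) shows that the constant in any bound $E_n(\kappa)\le M(\kappa)\log n/n$, valid for all $n\ge2$ and all $\kappa$, satisfies $M(\kappa)\ge\exp(c\kappa/\log\kappa)$ for large $\kappa$.

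(iii) The closest lower bounds known to us are those of [18, 19], for gradient steps with particular decay laws. The example in [19] also follows an unstable phase with a slow one. For least squares, [5] shows that every schedule makes the last iterate suboptimal infinitely often, by a factor nearly linear in the condition number. To our knowledge, the exponent $4$ and the trade-off in Theorem 3.8 are new.

(iv) The lower bounds use only $A=\operatorname{Id}$ and dimension at most four. Their proofs also apply when $y_n=x_n+\theta_n(x_n-x_{n-1})$ with preset $\theta_n\in[0,1]$, because (3.4) remains valid. They therefore cover the unrelaxed stochastic forward-backward iteration [14], run on the same class of problems.

(v) The lower bounds do not cover steps that adapt to the observed iterates, as in [16], or methods that reset the iterate to $x_0$. They also use the unboundedness of the domain of $A$, which (1.3) allows.

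## 4 Ergodic lower bounds

The operator in (3.6) is not a gradient, and Theorem 3.8 concerns the last iterate. One might hope to do better in the minimization setting of [11, Corollary 3.10], or by combining slowly decreasing steps with averaging, as in [12]. For nonincreasing schedules, neither helps in the worst case.

**Problem 4.1.** Minimize $f+h$ by Algorithm 3.1, with $A=\partial f$ and $B=\nabla h$, in the following two cases. In both, the solution is $0$.

(a) $\mathcal H=\mathbb R$, $f(x)=\frac12x^2+\iota_{[0,\infty[}(x)$, $h=0$ and $x_0=1$. The $r_n$ are independent standard Gaussian variables.

(b) $\mathcal H=\mathbb R^2$, $f=\frac12\|\cdot\|^2+\iota_K$ with $K=\{(z,s)\mid|z|\le s\}$, $h(z,s)=\frac\kappa2z^2$ and $x_0=(1,1)$. There is no noise.

In case (b), write $x_n=(z_n,s_n)$ and set
$$\tau(\kappa)=\inf\{n\ge1\mid s_n\le1\}.$$

**Theorem 4.2.** *Let the schedule be nonincreasing. For each $n$, let $\hat x_n$ be a convex combination of $x_0,\dots,x_n$ with deterministic weights.*

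(i) *In Problem 4.1(a), $\mathsf E[\hat x_n^2]\ge v_n/8$. Hence every mean square rate for the averages is a rate for $(v_n)$.*

(ii) *In Problem 4.1(b), $\|\hat x_n\|^2>\frac12\|x_0\|^2$ for all $n<\tau(\kappa)$. In particular, $T(\kappa)\ge\tau(\kappa)$.*

(iii) *The three lower bounds on $T(\kappa)$ in Theorem 3.8 hold for $\tau(\kappa)$, under the same hypotheses on $(v_n)$.*

*Proof.* (i): The iteration is $x_{k+1}=\max\{0,(1-\alpha_k)x_k-\alpha_kr_k\}$. Let $(\tilde x_k)$ be the sequence of Remark 3.3(iii), driven by the same noise. By induction, $x_k\ge\max\{\tilde x_k,0\}$. Since $\tilde x_k$ is Gaussian with positive mean,
$$\mathsf Ex_k\ge\max\Big\{\mathsf E\tilde x_k,\sqrt{\operatorname{Var}(\tilde x_k)/(2\pi)}\Big\}\ge\sqrt{v_k/8}.$$
By Lemma 3.4(iii), $\mathsf E\hat x_n\ge\sqrt{v_n/8}$. Jensen's inequality gives the claim.

(ii): If all the weight is on $x_0$, the inequality is clear. Otherwise, the second coordinate of $\hat x_n$ exceeds $1$. Rescaling $x_0$ to norm one gives $T\ge\tau$, by homogeneity.

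(iii): Let $\kappa\ge10$ and $N=N(\kappa)=\#\{k\mid\alpha_k\ge5/\kappa\}$. The point $x_{n+1}$ is the projection onto $K$ of
$$(\tilde z,\tilde s)=\big((1-\alpha_n)z_n-\alpha_n\kappa(2z_n-z_{n-1}),\ (1-\alpha_n)s_n\big).$$
Here $\tilde s\ge0$. If $|\tilde z|>\tilde s$, the projection is $\frac12(|\tilde z|+\tilde s)(\operatorname{sign}\tilde z,1)$. So in every case, $z_{n+1}$ has the sign of $\tilde z$, and
$$|z_{n+1}|\ge|\tilde z|/2,\qquad s_{n+1}\ge(1-\alpha_n)s_n.$$

If $n<N$ and $(2z_n-z_{n-1})/z_n\ge1$, then $\tilde z/z_n\le-4$, and so $z_{n+1}/z_n\le-2$. By induction, the signs alternate and $s_n\ge|z_n|\ge2^n$ for $n\le N$.

Suppose that $\tau=\tau(\kappa)$ is finite. Then $\tau>N$. For $k\ge N$ we have $\alpha_k<1/2$, hence $1-\alpha_k\ge4^{-\alpha_k}$. Thus $1\ge s_\tau\ge2^N4^{-(S_\tau-S_N)}$. Since $S_N\le N$, we obtain
$$S_\tau-S_N\ge N/2,\qquad S_\tau\le3(S_\tau-S_N).\tag{4.1}$$

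For the polynomial bounds, suppose that $\tau(\kappa)\le\kappa^p$ for all large $\kappa$. As $N(\kappa)\to\infty$, (4.1) shows that $S_{\tau(\kappa)}\to\infty$. Choose $j\in\{N,\dots,\tau-1\}$ maximizing $(j+1)\alpha_j$. Then
$$S_\tau\le3(j+1)\alpha_j(1+\log\tau).$$
Put $\kappa'=5/\alpha_j>\kappa$. Since $N(\kappa')\ge j+1$, applying (4.1) at level $\kappa'$ gives
$$\min\{\tau(\kappa),S_{\tau(\kappa')}\}\ge\frac{j+1}2\ge\frac{\kappa'S_{\tau(\kappa)}}{30(1+p\log\kappa)}.$$
For large $\kappa$, this implies (3.7) with $\tau$ in place of $T$. The proof of Theorem 3.8(i) and (ii) now applies unchanged.

For the remaining bound, let $m=\lfloor\kappa/16\rfloor$ with $\kappa$ large, and take $w_k$ from Lemma 3.4(ii). The indices $k\ge N$ contribute at most $5m/\kappa\le5/16$ to $\sum w_k$. The others, of which there are at most $N$, contribute at least $7/16$. The Cauchy–Schwarz inequality gives $Nv_m\ge1/6$. If $\tau$ is finite, (4.1) then yields $S_\tau\ge1/(12v_m)$. This implies (3.10) for $\tau$, and we conclude as before. ∎

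**Corollary 4.3.** *For the schedule $\gamma_n=1/(2(n+1))$ of (1.3), we have $v_n\sim\log n/(4n)$. Moreover, for $\kappa\ge10$,*
$$\tfrac12\big(e^{\kappa/10-2}-1\big)\le\tau(\kappa)\le T(\kappa)\le e^{C\kappa}.$$

*Proof.* Here $\alpha_n=1/(2n+3)$. By (3.1), the numbers $g_n=(n+1)v_n$ satisfy
$$g_{n+1}=(1-\alpha_n^2)g_n+(n+2)\alpha_n^2.$$
Hence $g_n=\mathcal O(\log n)$, so $\sum\alpha_n^2g_n<\infty$, and therefore $g_n=\frac14\log n+\mathcal O(1)$.

The lower bound on $\tau$ follows from (4.1), because $N(\kappa)\ge\kappa/10-2$ and $S_n\le\frac12\log(2n+1)$.

For the upper bound, let $m=\min\{k\mid t_k\ge9\kappa\}\le5\kappa$. Since $(k+1)\gamma_k$ is constant, (3.18) holds. Lemma 3.9(i) then gives $E_n(\kappa)\le(e^{C\kappa}+C\log n)/n$ for $n>m$. ∎

**Remark 4.4.**

(i) In [11, Remark 3.9(iii)], the logarithm in (1.3) is attributed to the lack of cocoercivity. Corollary 4.3 shows that it already occurs for $B=0$. It comes from the critical constant $1/(2\nu)$ in the steps, a classical effect in stochastic approximation; compare [4].

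(ii) By Theorem 4.2, a nonincreasing schedule with deterministic convex averaging can have the rate $\mathcal O(1/n)$ only if it needs $e^{c\kappa}$ iterations to halve the worst-case squared error. In contrast, run (3.17) and report the most recent iterate $x_{n_j}$. Since $n_{j+1}\le5n_j$ for $j\ge1$, the mean square error is at most $750/n$ for all $n\ge C\kappa^4$. When $\mu$ is unknown, warm restarts of the step size, in the spirit of [8], thus reduce an exponential transient to a polynomial one.
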